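# No Shallow Dimension Determines When Active Learning Helps

Claude

*Autonomous unpublished manuscript*

**Abstract.** General bounds on the label complexity of active learning, for a given concept space and distribution, are stated through an index such as the extended teaching dimension. In high dimension the upper and lower bounds can be far apart. We prove that no index of this kind can bring them together. For small $\epsilon$ and large $d$, we construct a random pair of concept spaces of VC dimension $\Theta(d)$. The first is learnable from $O(d)$ labels under arbitrary noise of rate $\epsilon$. The second requires $\Omega(d/(\epsilon\log\frac1\epsilon))$ labels even without noise, which matches passive learning. Yet any given statement with up to $d^{1/32}$ alternating quantifiers, ranging over subexponentially long lists of examples and concepts, has the same truth value on both with high probability. The proof uses no complexity-theoretic assumption.

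## 1 Overview of Main Results

A pool-based active learner sees a large unlabeled sample from a distribution $\mathcal D$ and pays only for the labels it requests. Following Hanneke [1], let $\#LQ(\mathbb C,\mathcal D,\epsilon,\delta,\eta)$ denote the *label complexity*. This is the least number of requests with which some algorithm returns, with probability at least $1-\delta$, a concept in $\mathbb C$ whose error rate is within $\epsilon$ of the best in $\mathbb C$. The algorithm must succeed for every labeling oracle under which the best concept has error rate at most $\eta$.

Let $N(\epsilon)$ be the size of a smallest $\epsilon$-cover of $\mathbb C$. Without noise, every learner needs about $\log N(2\epsilon)$ labels [2], and $O(\frac1\epsilon\log N(\epsilon/2))$ suffice for a passive learner [3]. The question behind [1] is how to tell where in this range a problem lies, and whether its savings survive noise. For $\eta\le\epsilon$ and constant $\delta$, that paper proves

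$$\Omega\big(\max\{XPTD,\ \log N(2\epsilon)\}\big)\ \le\ \#LQ\ \le\ \tilde O\big(XTD\cdot\log N(\epsilon/2)\big),$$

where $XTD$ and $XPTD$ are versions of the extended teaching dimension. Both are $O(1/\epsilon)$. So once $\log N$ exceeds $1/\epsilon$, the lower bound gives only the bottom of the range. Later general analyses have the same form, with a maximum on the left and a product on the right.

We show that a better index cannot repair this. Call a statement about $\mathbb C$ *shallow* if it has at most $m=\lfloor d^{1/32}\rfloor$ nested quantifiers, each over objects of at most $2^m$ bits, followed by an arbitrary predicate that tests at most $2^m$ classifiers for membership in $\mathbb C$. The extended teaching dimension needs three such quantifiers. For every small $\epsilon\ge 1/m$, we construct random concept spaces $\mathbb C_0\subseteq\mathbb C_1$, under the uniform distribution on $\mathrm{poly}(d)$ points, such that

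$$\#LQ(\mathbb C_0,\mathcal D,\epsilon,\tfrac14,\epsilon)=\Theta(d),\qquad \#LQ(\mathbb C_1,\mathcal D,\epsilon,\tfrac14,0)=\Theta\!\left(\frac{d}{\epsilon\log(1/\epsilon)}\right).$$

On $\mathbb C_0$, active learning attains the information-theoretic limit despite noise. On $\mathbb C_1$, it saves at most a constant factor over passive learning. *Each shallow statement has the same truth value on the two spaces, except with probability $2^{-m^2}$.*

This has three consequences.

- Every shallow lower bound is trivial on some problem where active learning does not help.
- Every shallow upper bound promises no savings on some problem where the savings are as large as possible.
- Every algorithm that chooses its queries by a shallow rule does no better than passive learning, up to a constant, on some problem where $O(d)$ labels suffice.

These results concern large dimension. They do not conflict with characterizations for a fixed VC class as $\epsilon\to0$, where $\log N$ is only a logarithmic factor.

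The proof starts from a random tree in which one bit at the root is hidden from shallow statements about the leaves (Section 5). This bit determines whether paths to certain leaves can be unpredictable. Each concept uses such paths to lock a table, and the table says where the concept's identity can be read cheaply (Section 6). If the paths are predictable, a learner opens the table even under noise (Section 7). Otherwise it finds positive examples at essentially the passive rate (Section 8). Section 4 states the theorem, and Section 9 derives the consequences.

## 2 Context and Related Work

In the worst case over distributions, label complexity is well understood. Hanneke and Yang [4] describe it through the star number, and Hanneke [5] determines the leading term under agnostic noise.

For a given distribution, the main indices are the splitting index [6], the disagreement coefficient [7], and the teaching dimensions of [1], which extend work of Hegedüs [8]. Price and Zhou [9] come within a factor $O(\log N)$ of the optimal number of labels when $\eta$ is a small multiple of $\epsilon$, up to constant changes in these parameters. They also show that improving this factor is NP-hard, on instances where $\epsilon$ is below the mass of one point. A logarithm of the class size likewise separates the bounds based on the decision-estimation coefficient [10]. It appears again in the bound of Arunachalam, Gilani and Mande [11] through the fractional extended teaching dimension. We know of no earlier result excluding an index that is tight up to polylogarithmic factors.

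Ben-David et al. [12] formalize dimensions by a *finite character* property. Brukhim et al. [13] show that no such dimension characterizes bandit learning, by adding one informative action to a hard class. That argument does not apply to the extended teaching dimension or the splitting index, which do respond to added informative points. Our definition includes such indices.

The proof borrows several ideas. Aiello, Goldwasser and Håstad [14] separated interactive proofs from the polynomial hierarchy relative to an oracle. Section 5 is a variant of their separation in the quantitative form we need. We prove it directly, by a switching lemma [15] for projections [16] and Razborov's encoding method [17]. Feige and Kilian [18] used the fact that a forged transcript must contain a predictable coin. We also use secret sharing [19], decoding along random lines [20], and a lemma of Aaronson and Wigderson [21].

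Storing an answer at a secret address is the cheat sheet method [22]. In [11] it is combined with a hidden slope and with blocks containing one positive point each. An adversarial oracle could erase a single cheat sheet, so our concepts carry many, hidden among one another.

## 3 Notation

Labels are in $\{0,1\}$, and $\log$ is base 2. The instance space $\mathcal X$ is finite and $\mathcal D$ is uniform on it. The distance between classifiers is the fraction of points on which they differ.

Throughout, $d$ is a sufficiently large integer, $m=\lfloor d^{1/32}\rfloor$, and $1/m\le\epsilon\le2^{-17}$. Asymptotic notation refers to $d\to\infty$ and hides only absolute constants. The exponents are not optimized.

Let $t$ be the largest power of two with $t\le1/(400\epsilon)$, so $256\le t\le m$. Let $\mathbb F$ be a field whose size $q$ is a power of two in $[d^3,2d^3)$. The tree has parameters

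$$\lambda=3m,\quad n=\lambda^2,\quad B=2^n,\quad p=\frac n{qB},\quad k=4^m,\quad H=m+1,\quad r=mH+1.$$

For the concepts, we fix a prime $P\in[m^{13},2m^{13}]$ and set

$$\kappa=\left\lfloor\frac P{2r}\right\rfloor,\qquad L=\left\lceil\frac d{m^4}\right\rceil,\qquad Q=\left\lfloor\frac{dt}{400\log t}\right\rfloor .$$

Then $r\le 2m^2$, $Q\le dm$, and $(Q/L)^2\le m^{10}<\kappa$. Also $Q=\Theta(d/(\epsilon\log\frac1\epsilon))$.

## 4 Shallow Statements

**Definition 1.** *A* statement of depth 0 *is a property of $\mathbb C\subseteq\{0,1\}^{\mathcal X}$ that can be decided by at most $2^m$ adaptively chosen tests "is $f\in\mathbb C$?". A* statement of depth $\ell+1$ *is a conjunction or a disjunction of at most $2^{2^m}$ statements of depth $\ell$. A statement is* shallow *if its depth is at most $m$.*

A statement may depend arbitrarily on $\mathcal X,\mathcal D,\epsilon,\delta,\eta$, and it need not be computable. We will have $|\mathcal X|\le d^{15}$, so one quantifier can range over all lists of $2^{m/2}$ labelings of $\mathcal X$.

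For example, the extended teaching dimension is at most $s$ when the following holds: for every labeling $f$, there is a set $R$ of at most $s$ points, such that for all $h\ne h'$ agreeing with $f$ on $R$, one of $h,h'$ is outside $\mathbb C$. This has depth 3. Thresholds on the VC dimension, star number and disagreement coefficient also have constant depth.

**Definition 2.** *A real function $\Phi(\mathbb C)$ is a* shallow index *if for every $s>0$ there is a shallow statement, possibly drawn at random, with the following property. For each $\mathbb C$, it is true with probability at least $3/4$ if $\Phi(\mathbb C)\ge2s$, and at most $1/4$ if $\Phi(\mathbb C)\le s$.*

This allows the usual approximations. A probability over samples can be replaced by a frequency over a long random list of samples. A supremum over priors or sets of pairs, as in the splitting index, can be replaced by a supremum over lists sampled from them. Version spaces can be counted approximately with a constant number of further quantifiers [23]. Such replacements may change the parameters of an index by constant factors.

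Some limit on depth is necessary. With $2s$ quantifiers one can say "there is a query such that for either answer there is a query such that ...", and thereby define deterministic query complexity itself.

**Theorem 1.** *There are a set $\mathcal X$ with $|\mathcal X|\le d^{15}$ and a random pair $\mathbb C_0\subseteq\mathbb C_1\subseteq\{0,1\}^{\mathcal X}$ such that:*

*(a) Each shallow statement has the same truth value on $\mathbb C_0$ and $\mathbb C_1$ with probability at least $1-2^{-m^2}$.*

*Moreover, with probability at least $1-2^{-m^2}$, all of the following hold.*

*(b) Each space has VC dimension at least $d/4$ and between $2^d$ and $2^{2d}$ concepts, at pairwise distances greater than $2\epsilon$. Each is passively learnable, without noise, from $O(d/(\epsilon\log\frac1\epsilon))$ examples.*

*(c) Under any oracle with noise rate at most $\epsilon$, the best concept in $\mathbb C_0$ can be identified with probability $3/4$ from $O(d)$ labels and a pool of size $\mathrm{poly}(d)$. Thus $\#LQ(\mathbb C_0,\mathcal D,\epsilon',\frac14,\epsilon)=O(d)$ for every $\epsilon'>0$.*

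*(d) $\#LQ(\mathbb C_1,\mathcal D,\epsilon,\frac14,0)>Q=\Omega(d/(\epsilon\log\frac1\epsilon))$, even if the learner may query any point and return any classifier.*

## 5 A Tree with a Hidden Root

Take the complete tree of height $r$ in which the children of each internal node are indexed by $(c,b)\in\mathbb F\times[B]$. We call $c$ the *coin* of the child. Independently, choose $\sigma(u,c)\in[B]$ uniformly for each internal node $u$ and each $c$, and *mark* each non-root node with probability $p$. The edge from $u$ to its child $(c,b)$ is *open* if $b=\sigma(u,c)$.

A non-root node is *lit* if it is marked, or if its parent is lit and the edge between them is open. In *world 0* the root is unlit, and in *world 1* it is lit. Both worlds use the same $\sigma$ and marks.

In world 1, a walk from the root that draws uniform coins and follows open edges always ends at a lit leaf. In world 0, we show that every path to a lit leaf contains a coin from a short list. Call a leaf *strong* if it is lit in world 0. For an internal node $u$, let $\Lambda(u)$ be the set of coins of its strong children, and call $u$ strong if $|\Lambda(u)|\ge12n$. All other nodes are *weak*.

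**Lemma 1.** *With probability at least $1-2^{-m^2}$, the root is weak and some leaf is lit in world 0. In that case, on the path $u_0,\dots,u_r$ from the root to any leaf lit in world 0, there is an $i$ such that $u_{i-1}$ is weak and the coin of $u_i$ is in $\Lambda(u_{i-1})$.*

*Proof.* We show by induction on height that a node, given that it is unlit, is strong with probability at most $2^{-12n}\le p$. This is clear for leaves. The children of an unlit node are strong independently, each with probability at most $2p$. The number of strong children has mean at most $2pqB=2n$, so by a Chernoff bound it reaches $12n$ with probability at most $2^{-12n}$.

The probability that no leaf is marked is at most $e^{-n}$. For the last claim, take $u_i$ to be the first strong node on the path. □

For $1\le i\le m$, the $i$th *layer* consists of the subtrees that start at height $iH$ and end at height $(i-1)H$. We call these subtrees *blocks*. Within a layer, the words root, leaf and height refer to blocks. The layer's randomness consists of $\sigma$ at its non-leaf nodes and the set $M$ of marks on its non-root nodes. Given these, the lit leaves are determined by $z=(z_W)$, where $z_W$ indicates whether the root of block $W$ is lit.

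**Lemma 2.** *(Switching) Let $\varphi$ be a DNF, with at most $k$ literals per term, in the variables indicating which leaves of a layer are lit. With probability at least $1-2^{-k}$ over the layer's randomness, $\varphi$ has a decision tree of depth at most $k$ as a function of $z$.*

*Proof.* Fix $(M,\sigma)$. Call a node *free* if its path to its block's root is open and contains no marked node. A free leaf of $W$ has value $z_W$, and the other leaves do not depend on $z$.

A *seed set* in a block is a set of free nodes of height at most $H-2$ that contains at most $\lambda$ children of any one node. Subsets of seed sets are seed sets. Adding a seed set to the marks changes only free leaves.

Any set of at most $k$ free leaves of a block can be lit by marking a seed set. To see this, work upward, replacing each group of more than $\lambda$ siblings by its parent. A node introduced at height $i$ lies above more than $\lambda^i$ of the given leaves. Since $\lambda^{H-1}\ge k$, height $H-1$ is never reached.

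*The decision tree.* Suppose some coordinates of $z$ have been queried. Call a term *live* if it can be satisfied as follows: the queried blocks take their observed values, and each other block $W$ has $z_W=0$ and some seed set added to its marks. By the previous paragraph, any term satisfied by a completion of $z$ is live.

If no term is live, output 0. Otherwise take the first live term, and consider the unqueried blocks in which it has a free leaf. If there are none, the term is satisfied by every completion, so output 1. Otherwise query all those blocks and begin another round. This tree computes $\varphi$.

*Encoding a long path.* Suppose some path queries at least $k$ blocks, and fix one. For each round on it, choose inclusion-minimal seed sets $S_W$, in the blocks queried in that round, that satisfy the round's term. By minimality, each $S_W$ is an antichain, and each of its nodes is at or above a leaf of the term. The *witnesses* of $W$ are the nodes of $S_W$. If $S_W$ is empty, take instead one free leaf of the term in $W$. There are $s\ge k$ witnesses in all.

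Let $M^*=M\cup\bigcup_W S_W$. For each witness, in order of rounds, write down:

- the position in the term of a leaf at or below it, and the witness's height;
- whether it belongs to $S_W$;
- the value of $z_W$ on the path;
- whether it is the last witness of its round.

There are at most $(8kH)^s$ such advice strings.

*Decoding.* The decoder receives $(M^*,\sigma)$ and the advice, and starts with $z=0$. In each round it finds the first satisfied term and uses the advice to locate the witnesses. It rejects unless this is possible and the following conditions hold.

1. The witnesses are distinct nodes of height at most $H-2$ in unprocessed blocks. They form an antichain with at most $\lambda$ children of any node, and their proper ancestors are unlit.
2. The edge above each witness and the edge above its parent are open.

It then processes their blocks, by removing the seeds from the marks and setting $z_W$ as advised.

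On an encoded input, the round's true term is satisfied, because seeds from later rounds do not affect it. Earlier terms are not live, so they are not satisfied. By induction, the decoder finds the true witnesses, passes both checks, and recovers $M$. For fixed advice, the encoding is therefore injective.

*Counting.* Fix the advice and $M^*$, and let $\sigma$ be random. Initially reveal $\sigma$ only at the nodes that are lit when $z=0$, working downward. Reveal the rest of a block only when condition 2 is checked in it. The revealed values determine a round's witnesses and whether condition 1 holds.

If it holds for $s'$ witnesses, then condition 2 concerns at least $s'(1+1/\lambda)$ distinct edges. Their upper endpoints are unlit nodes of unprocessed blocks, where $\sigma$ is still uniform. So the decoder passes all rounds with probability at most $B^{-s(1+1/\lambda)}=B^{-s}2^{-\lambda s}$.

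The outcome $(M,\sigma)$ is at most $p^{-s}$ times as likely as $(M^*,\sigma)$. Since $1/(pB)\le q$, the probability that a long path exists is at most

$$\sum_{s\ge k}\big(8kHq\,2^{-\lambda}\big)^s=\sum_{s\ge k}\big(8Hq\,2^{-m}\big)^s\le\sum_{s\ge k}4^{-s}\le2^{-k}.\qquad\square$$

**Lemma 3.** *Consider a formula with $m$ levels of conjunctions and disjunctions of fan-in at most $2^{2^m}$. Let its inputs be decision trees of depth at most $k$ that ask which leaves of the whole tree are lit. The formula has the same value in both worlds with probability at least $1-2^{-m^2}$.*

*Proof.* A disjunction of depth-$k$ decision trees is a DNF with at most $k$ literals per term, and a conjunction is the negation of one. Apply Lemma 2 to the $i$th level of gates and the $i$th layer, for $i=1,\dots,m$. The layers are independent, and there are at most $2^{m2^m}$ gates. So except with probability $2^{m2^m-k}$, the formula becomes one decision tree of depth at most $k$, the same in both worlds, that asks which children of the root are lit.

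Its path in world 0 is independent of $\sigma$ at the root. Its path in world 1 differs only if one of the children queried has an open edge, which has probability at most $k/B=2^{2m-9m^2}$. □

## 6 The Concept Spaces

A *record* is a pair $(i,j)\in[r]\times\mathbb Z_P$. A *thread* is a pair $g=(g_0,g_1)\in\mathbb Z_P^2$, and its $i$th record is $(i,g_0+ig_1)$. Each record lies on $P$ threads, and two records lie on at most one common thread. Identify the threads with distinct nonzero elements of $\mathbb F$. Fix a set $J\subseteq\mathbb F$ of $q/t$ *slopes*.

Let $\tau$ assign a leaf of the whole tree to each thread. Write $u_0^g,\dots,u_r^g$ for the path to the leaf of $g$, and $c_i^g$ for the coin of $u_i^g$. We define a distribution $\mu_\tau$ on classifiers.

**The table.** Choose the following independently and uniformly:

- for each record, $L$ elements of $\mathbb F$, called its *pieces*, whose sum is its *password*;
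- a polynomial $\pi$ over $\mathbb F$ of degree less than $\kappa$;
- an intercept $\beta_\alpha\in\mathbb F$ for each $\alpha\in J$;
- a string $\rho\in\{0,1\}^{\mathbb F}$.

The table $T$ has an entry for each piece. It also has the following entries, for all threads $g$, all $i\in[r]$, all $K,c\in\mathbb F$ and all $\alpha\in J$. Each holds $\bot$ unless its condition is met.

| Entry | Value | Condition |
|---|---|---|
| $\mathrm{Node}(g,i,K)$ | $u^g_{i-1}$ | $K$ is the password of the $i$th record of $g$ |
| $\mathrm{Share}(g,i,K,c)$ | $\pi(g)$ | $K$ is that password and $c=c^g_i$ |
| $\mathrm{Line}(K,\alpha)$ | $\beta_\alpha$ | $K=\pi(0)$ |

Written in binary with a fixed layout, $T$ has at most $d^7$ bits.

**Its encoding.** Let $a=\lceil\log d\rceil$ and $v=\lceil7\log d/\log a\rceil$. Let $\mathbb E$ be a field whose size is a power of two in $[a^2,2a^2)$, and fix $A\subseteq\mathbb E$ of size $a$. After padding, view $T$ as a function $A^v\to\{0,1\}$. Choose $G:\mathbb E^v\to\mathbb E$ uniformly among the polynomials of degree at most $2a-2$ in each variable that agree with $T$ on $A^v$.

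A *cell* is a pair $(y,\xi)\in\mathbb E^v\times\mathbb E$. Its *bit* is the binary inner product $\langle\xi,G(y)\rangle$. Give each cell an independent uniform *slot* in $[t]$.

**The classifier.** The instance space has two halves.

- The first half has $2t$ points for each cell, indexed by $[t]\times\{0,1\}$. The point indexed by the cell's slot and bit is positive, and the others are negative.
- The second half is the plane $\mathbb F^2$. A point $(x_1,x_2)$ is *covered* if $x_2=\alpha x_1+\beta_\alpha$ for some $\alpha\in J$. Its label is $\rho(x_1)$ if it is covered, and 0 otherwise.

Replicate all points of the plane equally so that the halves have the same size. A query to a point of the plane will mean a query to a random copy. The number of cells is between $d^{14}$ and $d^{14+o(1)}$, so $|\mathcal X|\le d^{15}$.

There are $(qB)^{rP^2}=2^{O(m^{30})}\le2^d$ assignments $\tau$. For each, draw $2^d$ independent classifiers from $\mu_\tau$.

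**Lemma 4.** *Some outcome of these draws has the following properties.*

1. *For every $\tau$ and every labeling of a subset of $\mathcal X$, the fraction of the draws for $\tau$ that agree with it is within $2^{-d/3}$ of its probability under $\mu_\tau$.*
2. *Any two draws have the same slot in at most a $2/t$ fraction of cells.*
3. *The strings $\rho$ of any two draws differ in at least $0.4q$ positions.*

*Proof.* There are at most $2^d3^{|\mathcal X|}$ conditions of the first kind. By Hoeffding's inequality, each fails with probability at most $2\exp(-2^{d/3})$. There are at most $2^{4d}$ pairs of draws. For each pair, the other two conditions fail with probability at most $\exp(-d^{14}/(3t))+\exp(-q/50)$. A union bound completes the proof. □

Fix such an outcome, without reference to $\sigma$ or the marks. For $j\in\{0,1\}$, let $\mathbb C_j$ consist of the draws for those $\tau$ all of whose leaves are lit in world $j$. Clearly $\mathbb C_0\subseteq\mathbb C_1$.

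*Proof of Theorem 1(a) and (b).* By Lemma 4, any two draws are at distance at least $(1-2/t)/(2t)>100\epsilon$. In particular, each draw determines its $\tau$ and $\rho$. Whether $f\in\mathbb C_j$ therefore depends on at most $P^2$ leaves. A statement of depth 0 is thus a decision tree of depth at most $2^mP^2\le k$ in the leaves, and Lemma 3 gives (a).

On the event of Lemma 1, both spaces contain all $2^d$ draws for some $\tau$. Fix $\lceil d/4\rceil$ points on a line with slope in $J$. Each labeling of them has $\mu_\tau$-probability at least $2^{-\lceil d/4\rceil}/q>2^{-d/3}$, so these points are shattered.

A random example is a positive point of the first half with probability $1/(4t)$. Such an example is consistent with a given wrong concept with probability at most $2/t$. So $\lceil3d/\log(t/2)\rceil$ of them identify the target, except with probability $2^{-d}$. With high probability, they appear among $O(dt/\log t)$ random examples. □

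## 7 Active Learning of $\mathbb C_0$ with Noise

Assume the event of Lemma 1. Let $h^*\in\mathbb C_0$ have error rate at most $\epsilon$; by separation, it is the unique best concept. Let $T,G,\pi,\beta,\rho$ be those of $h^*$. Write $\mathrm{err}(x)$ for the probability that the oracle disagrees with $h^*$ at $x$. Its average over either half of $\mathcal X$ is at most $2\epsilon\le1/(200t)$.

We will make $O(d)$ requests. With probability $1-o(1)$, a pool of size $O(d|\mathcal X|)$ contains every point that many times. We may therefore query any point, using a fresh pool example each time.

**Lemma 5.** *Let $\mathcal W$ be a set of binary words at pairwise relative distance at least $0.4$, and let $w^*\in\mathcal W$. Suppose we make independent observations, each at a uniform position, and each disagreeing with $w^*$ with overall probability at most $0.1$. After $\lceil50\ln(100|\mathcal W|)\rceil$ observations, $w^*$ is the unique word with the most agreements, with probability at least $0.99$.*

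*Proof.* For any rival word, the advantage of $w^*$ on one observation lies in $[-1,1]$ and has mean at least $0.4-2(0.1)=0.2$. Apply Hoeffding's inequality and a union bound. □

**Lemma 6.** *Any bit of $T$ can be read with $O(t\log^3d)$ labels and error probability at most $d^{-2}$.*

*Proof.* Read a cell by querying its $2t$ points. This gives its bit unless some label disagrees with $h^*$. For a uniform cell, that has probability at most $2t\cdot2\epsilon\le0.01$.

To read $T(y)$, choose $e\in\mathbb E^v$ uniformly. Then read cells $(y+\zeta e,\xi)$ for independent uniform $\zeta\ne0$ and $\xi$. Each such cell is marginally uniform. By Markov's inequality, with probability at least $0.9$ over $e$, the error probability of a reading given $e$ is at most $0.1$.

The polynomial $\zeta\mapsto G(y+\zeta e)$ has degree at most $2va\le(|\mathbb E|-1)/5$. There are $2^{O(\log^2d)}$ polynomials $R$ of such degree, and their words $(\langle\xi,R(\zeta)\rangle)_{\zeta\ne0,\,\xi}$ have pairwise relative distance at least $0.4$. By Lemma 5, $O(\log^2d)$ cells recover this polynomial, and hence its value $T(y)$ at zero, with overall probability at least $0.89$. Take the majority of $O(\log d)$ repetitions. □

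The following algorithm reads the table through Lemma 6. If a step cannot be carried out, it returns an arbitrary concept.

```
Algorithm: UnlockAndRead
Output: A concept in ℂ₀
0. Choose a slope α ∈ J uniformly
1. Repeat 6r times
2.     Choose a record (i,j) uniformly; read its pieces; let K be their sum
3.     For each thread g through (i,j)
4.         Read u = Node(g,i,K)
5.         If u is weak, read Share(g,i,K,c) for every c ∈ Λ(u)
6. Interpolate π from κ of the values π(g) found; read β = Line(π(0),α)
7. Query (x, αx+β) for ⌈50 ln(100·2^{2d})⌉ independent uniform x ∈ 𝔽
8. Return the concept whose string ρ agrees with the most of these labels
```

*Proof of Theorem 1(c).* One pass through steps 2–5 reads $L\log q+O(P(rn+n\log q))=O(L\log d)$ bits. So $O(d\log d/m^2)$ bits are read in all. By Lemma 6 this costs $o(d)$ labels, and all readings are correct with probability $1-o(1)$. Step 7 costs $O(d)$ labels.

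By Lemma 1, each thread $g$ has an index $i$ with $u^g_{i-1}$ weak and $c_i^g\in\Lambda(u^g_{i-1})$. Assign $g$ to its $i$th record. Choosing that record in step 2 reveals $\pi(g)$.

A record is assigned $P/r$ threads on average, and at most $P$. Hence at least a $1/(2r)$ fraction of the records are assigned $\kappa$ or more. The algorithm misses all these records with probability at most $e^{-3}<0.05$. Otherwise step 6 finds $\beta_\alpha$.

On the line with slope $\alpha$, the label of $h^*$ at $(x,\alpha x+\beta_\alpha)$ is $\rho(x)$. Lines with different slopes meet once, so at most a $1/t$ fraction of each line is shared with others. Bound the error at shared points by 1, and note that each remaining point is counted once. The average of $\mathrm{err}$ over uniform $\alpha$ and $x$ is then at most

$$\frac1t+\frac{2\epsilon q^2}{|J|\,q}=\frac1t+2\epsilon t<0.01 .$$

With probability at least $0.9$, the average on the chosen line is at most $0.1$. Lemmas 4 and 5 then show that step 8 returns $h^*$ with probability at least $0.99$. The total failure probability is at most $0.16+o(1)<1/4$. □

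## 8 The Lower Bound for $\mathbb C_1$

Fix any $\sigma$ and marks. Draw $\tau$ by walking from the root along open edges, with independent uniform coins, once for each thread. All leaves of $\tau$ are lit in world 1. We first study a target drawn from $\mu_\tau$, treating in turn the encoding, the table and the lines. The first lemma follows [21].

**Lemma 7.** *An algorithm that evaluates $G$ at $Q$ adaptively chosen points can be simulated exactly by one that reads at most $Q$ bits of $T$.*

*Proof.* Say that $y\in A^v$ is *exposed* by $Y\subseteq\mathbb E^v$ if no polynomial of individual degree at most $2a-2$ is nonzero at $y$ and vanishes on $Y\cup(A^v\setminus\{y\})$. The exposed set grows with $Y$.

Polynomials of individual degree less than $a$ are in bijection with their value vectors on $A^v$. Those vanishing on $Y$ form a subspace of codimension at most $|Y|$. So for all but $|Y|$ points $y\in A^v$, one of them is nonzero at $y$. Multiplying it by the Lagrange polynomial of $y$ shows that $y$ is not exposed.

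If two tables agree at the exposed points, their difference extends to a polynomial of the allowed degree that vanishes on $Y$. Adding this polynomial is a bijection between their extensions. Hence the law of $G|_Y$ depends only on the exposed bits. At each query, the simulator reads the newly exposed bits and samples the answer from its conditional law. □

Call a record *unlocked* once all its pieces have been read, and call a thread unlocked once two of its records are. The *censored table* gives true answers for:

- pieces;
- Node entries of unlocked records;
- Share entries whose record and thread are both unlocked.

It answers $\bot$ everywhere else. In particular, it never consults $\beta$.

**Lemma 8.** *Let an algorithm read at most $Q$ entries. Even if it knows $\beta$, $\rho$ and the slots, its runs on the true and censored tables agree except with probability $Q/q$.*

*Proof.* Consider the censored run. At any time, its answers are determined by:

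- the pieces read;
- the leaf and the value $\pi(g)$ of each unlocked thread $g$;
- the node $u^g_{i-1}$ of each thread whose only unlocked record is its $i$th.

Condition on these. The password of a record that is not unlocked is uniform. For a thread of the last kind, $c_i^g$ is uniform. At most $Q/L$ records are unlocked, and hence at most $(Q/L)^2<\kappa$ threads. So $\pi(0)$ is also uniform.

The true answer to the next read differs from the censored one only if the read's address correctly guesses one specified uniform value among these. This has probability $1/q$. Sum over the reads. □

**Lemma 9.** *Suppose an algorithm with no other access to $\beta$ asks adaptively whether each of $Q$ distinct points is covered. Its answers are within total variation distance $4tQ^2/q$ of independent bits with mean $\theta=1-(1-1/q)^{|J|}\in[\frac1{2t},\frac1t]$.*

*Proof.* We may assume the algorithm is deterministic. Let $J_i$ be the set of slopes whose lines contain the $i$th query. In a comparison experiment, put each slope in each $J_i$ independently with probability $1/q$, and tell the algorithm only whether $J_i$ is empty.

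Call $(J_1,\dots,J_Q)$ *good* if the sets are disjoint and no $J_i$ contains the slope joining the $i$th query to another query. In the comparison experiment, disjointness fails with probability at most $|J|Q^2/q^2\le Q^2/q$. Given the answers, the queries are fixed, and any particular slope is in $J_i$ with probability at most $1/(q\theta)\le2t/q$. So the second condition fails with probability at most $2tQ^2/q$.

The probability of a fixed good outcome factors over the slopes in both experiments. A slope in some $J_i$ contributes $1/q$ in the true experiment and at most $1/q$ in the comparison. Any other slope contributes at least $1-Q/q$ and at most $e^{-Q/q}$, respectively. The ratio of the true probability to the comparison probability is therefore at least $(1-Q^2/q^2)^{|J|}\ge1-Q^2/q$. Adding the three errors proves the lemma. □

**Lemma 10.** *For every algorithm making at most $Q$ queries, there is a noise-free target in $\mathbb C_1$ on which it achieves error at most $\epsilon$ with probability at most $1/8$.*

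*Proof.* Draw $\tau$ as above, and choose the target uniformly among the $2^d$ draws for $\tau$. It suffices to bound the success probability of a deterministic algorithm that queries exactly $Q$ distinct points, counting copies as the same point.

First run it on a fresh target from $\mu_\tau$. A query in the first half can be answered from a slot and one value of $G$. Replace $G$ by the simulator of Lemma 7. Next replace the table by the censored table. Finally, replace the coverage of queried points by independent bits with mean $\theta$. By Lemmas 8 and 9, the law of the run changes by at most $Q/q+4tQ^2/q=o(1)$.

In the resulting experiment, the expected number of positive answers in the plane is at most $Q/t$. Each cell has one positive point, and finding it requires probing the cell's slot. Suppose we tell the algorithm whether each probe hits the slot. Each of the first $t/2$ positions tried in a cell then finds the slot with conditional probability at most $2/t$. At most $2Q/t$ cells are probed more often than that. So the first half contributes at most $4Q/t$ positives in expectation.

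Let $s=100Q/t\le d/(4\log t)$. By Markov's inequality, the algorithm sees more than $s$ positives with probability at most $0.05+o(1)$. The number of answer sequences with at most $s$ positives is at most

$$(eQ/s)^s\le t^s\le2^{d/4}.$$

Each sequence specifies a labeling of a subset of $\mathcal X$. By Lemma 4, passing from the fresh target to our target in $\mathbb C_1$ changes their total probability by at most $2^{d/4-d/3}$.

The output for one sequence is within $\epsilon$ of at most one concept, and each concept has probability at most $2^{-d}$. So the success probability is at most $0.05+o(1)+2^{d/4-d}\le1/8$. □

Without noise, an algorithm that may query any point can simulate a pool-based one. Lemma 10 therefore gives part (d), and the proof of Theorem 1 is complete.

## 9 Consequences for Bounds and Algorithms

Call a concept space *easy* if it has the properties of $\mathbb C_0$ in Theorem 1(b,c), and *hard* if it has those of $\mathbb C_1$ in Theorem 1(b,d).

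**Theorem 2.** *Let $\Phi$ be a shallow index, and let $\epsilon'>0$.*

1. *If $\Phi(\mathbb C)\le\#LQ(\mathbb C,\mathcal D,\epsilon',\frac14,\epsilon)$ for all $\mathbb C$, then $\Phi=O(d)$ on some hard space.*
2. *If $\Phi(\mathbb C)\ge\#LQ(\mathbb C,\mathcal D,\epsilon,\frac14,0)$ for all $\mathbb C$, then $\Phi>Q/2$ on some easy space.*

*Proof.* Suppose that, for some $s$, we had $\Phi\le s$ on all easy spaces and $\Phi\ge2s$ on all hard ones. The random statement of Definition 2 would then take different values on $\mathbb C_0$ and $\mathbb C_1$ with probability at least $1/2-o(1)$. This contradicts Theorem 1(a). For the first claim, take $s$ to be the $O(d)$ bound of Theorem 1(c). For the second, take $s=Q/2$. □

In both cases the bound is off by a factor $\Omega(1/(\epsilon\log\frac1\epsilon))$. Taking $\epsilon=1/m$ shows that no shallow index determines label complexity within a factor polylogarithmic in $d$, $1/\epsilon$ and $|\mathcal X|$.

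A general learning algorithm takes $\mathbb C$ as an input. Call it *shallow* if, for each setting of its randomness and each history, every bit of its next action is a statement of depth at most $m-3$. An action is a query to a point of $\mathcal X$ or a final output. For example, an algorithm is shallow if it accesses $\mathbb C$ through polynomially many calls to empirical risk minimization with lexicographic tie-breaking, whatever other computation it performs.

**Theorem 3.** *For every shallow algorithm, there are an easy space and a noise-free target in it on which the algorithm fails, with probability greater than $1/4$, to reach error $\epsilon$ within $Q$ labels.*

*Proof.* Draw $d^2$ independent settings of the algorithm's randomness. Let $\Psi$ say that, for every $f\in\mathbb C$, the algorithm succeeds on target $f$ within $Q$ labels for at least half of these settings.

This statement is shallow. It is a conjunction over all labelings $f$. Each conjunct is a disjunction of "$f\notin\mathbb C$" and the possible choices of half the settings, together with successful transcripts consistent with $f$. Each choice is checked by a conjunction over the bits of those transcripts.

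By Lemma 10 and Hoeffding's inequality, $\Psi$ is false on $\mathbb C_1$ with probability $1-o(1)$. If the theorem failed, Hoeffding's inequality and a union bound over $2^{2d}$ targets would make $\Psi$ true on $\mathbb C_0$ with probability $1-o(1)$. This contradicts Theorem 1(a). □

## 10 Open Problems

Known analyses lose a factor of about $\log N$, and we have shown that a shallow one must lose a fixed power of it. The right exponent remains open. In particular, we do not know whether Theorem 1 extends to $\epsilon$ close to $1/d$ for statements of constant depth.

Our concept spaces are built for the purpose. A shallow index may still be tight for every distribution within a natural family of concept spaces. It would be useful to find a structural condition that guarantees this.

Finally, Definition 1 does not cover exact counting of exponentially many concepts, or optimization problems of exponential size that cannot be reduced by sampling. A tight general characterization would have to go outside Definition 1, for instance by such means or by recursion of polynomial depth. Whether one exists that is easier to evaluate than label complexity itself is open.
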